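# On a Wilks phenomenon at every infinitely supported null in multivariate Gaussian and Poisson mixtures with compact parameter space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mixtures of multivariate distributions with independent Gaussian location and Poisson coordinates. The mixing distribution ranges over all probability measures on a fixed compact set on which the Poisson means are positive. Zhang and Volgushev showed that the likelihood ratio statistic diverges unless the null mixing distribution is finitely discrete. We prove that whenever it diverges, twice the statistic is asymptotically chi-square with a diverging number $\delta_n$ of degrees of freedom, which depends on the null. No further condition is placed on the null, the dimension or the shape of the parameter set. At the same nulls, the squared Hellinger loss of the non-parametric maximum likelihood estimator is $(1+o_{\mathbb P}(1))\delta_n/(4n)$, and this is locally minimax in probability, including the constant. The proofs show that at the scale $n^{-1/2}$ the model is nearly a linear space of dimension $(1+o(1))\delta_n$.

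## 1 Introduction

In a regular parametric model, Wilks' theorem gives a chi-square limit for the likelihood ratio test (LRT). Mixture models are the standard example in which it fails. This paper shows that for non-parametric Gaussian and Poisson mixtures with compact parameter space, a version with diverging degrees of freedom holds at every null other than the finite mixtures.

Let $\{p_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^d$, be densities with respect to a measure $\mu$, and let $\mathcal G$ be the set of probability measures on $\Theta$. For a finite signed measure $\nu$ on $\Theta$, write $f_\nu=\int p_\theta\,d\nu(\theta)$. Given an i.i.d. sample $X_1,\dots,X_n$ from $f_{g_0}$, the LRT statistic is
$$
L_n(\mathcal G,g_0):=\sup_{g\in\mathcal G}\ell_n(f_g)-\ell_n(f_{g_0}),\qquad \ell_n(f):=\sum_{i=1}^n\log f(X_i).
$$
Any maximizer $\hat g$ is called a non-parametric maximum likelihood estimator (NPMLE).

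For Gaussian location mixtures with $\Theta=\mathbb R$ and a point mass null, $L_n$ diverges (Hartigan, 1985), at rates studied by Jiang and Zhang (2016, 2019). For bounded $\Theta$ and a point mass null, it converges (Azaïs et al., 2009). Zhang and Volgushev (2025) treated general nulls in multivariate Gaussian and Poisson mixtures with bounded $\Theta$. They proved that $L_n$ converges if $g_0$ is finitely discrete and diverges otherwise, and they left the rate of divergence open. Their later paper (Zhang and Volgushev, 2026) gives parametric rates for the NPMLE in the finitely discrete case. For Gaussian mixtures, Ghosh et al. (2026) bound the divergent statistic by $o_{\mathbb P}(\sqrt n)$. We know of no limit law for the divergent case with compact $\Theta$ in the literature.

The loss of the NPMLE has been bounded up to constant or logarithmic factors; see Zhang (2009), Saha and Guntuboyina (2020) and Wang and Li (2026). For univariate Gaussian mixtures on a compact interval, Chen and Wu (2026) show that the minimax squared Hellinger risk has order $\log n/(n\log\log n)$, and that the NPMLE is within a factor $\log\log n$ of it.

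Chi-square approximations with diverging degrees of freedom are known as Wilks phenomena (Fan et al., 2001; see also Boucheron and Massart, 2011). For Gaussian observations under convex constraints, normal limits for the LRT were obtained by Goldstein et al. (2017) and Han et al. (2022). Convexity alone does not give a chi-square approximation. For the positive orthant, the variance of twice the log-likelihood ratio is $5/2$ times its mean, whereas a chi-square law has ratio $2$. A multivariate mixing distribution may live on a curve, a Cantor set or a convergent sequence, and one might expect its positivity constraints to have a similar effect.

Our main finding is that they never do. In every dimension and at every null that is not finitely discrete, $2L_n$ is asymptotically chi-square. The reason is that a direction in which the model allows even a very small move can usually be turned into one in which it allows a very large move, both ways. Only a vanishing fraction of the relevant directions is therefore partly constrained. The same fact determines the exact loss of the NPMLE and shows that it is optimal.

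## 2 Main results

We write $\mathbb N=\{0,1,\dots\}$ and $\phi$ for the standard normal density. Our only standing assumption is the following.

**(GP)** For some $b\in\{0,\dots,d\}$, the set $\Theta\subseteq\mathbb R^b\times(0,\infty)^{d-b}$ is compact and
$$
p_\theta(x)=\prod_{l\le b}\phi(x_l-\theta_l)\prod_{l>b}\frac{\theta_l^{x_l}e^{-\theta_l}}{x_l!}.
$$
The measure $\mu$ is the product of Lebesgue measure on $\mathbb R^b$ and counting measure on $\mathbb N^{d-b}$.

Let $\mathbb H=L_2(f_{g_0}d\mu)$, with norm $\|\cdot\|$ and closed unit ball $B$. Let $\mathbb G$ be the centered Gaussian process on $\mathbb H$ with $\mathbb E[\mathbb G(u)\mathbb G(u')]=\langle u,u'\rangle$. Define the rescaled model and its *degrees of freedom* by
$$
\mathcal K_n:=\Big\{\sqrt n\Big(\frac{f_g}{f_{g_0}}-1\Big):g\in\mathcal G\Big\},\qquad
\delta_n(g_0):=\mathbb E\sup_{u\in\mathcal K_n}\big\{2\mathbb G(u)-\|u\|^2\big\}.
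$$
For a cone, this expectation is the statistical dimension of Amelunxen et al. (2014). We abbreviate $\delta_n=\delta_n(g_0)$. The set $\Theta$ is fixed, but $g_0$ may depend on $n$ unless we say otherwise.

**Theorem 2.1.** *Assume (GP).*

1. *For fixed $g_0$, the sequence $\delta_n$ is non-decreasing. It tends to infinity if and only if $g_0$ is not finitely discrete.*
2. *Whenever $\delta_n\to\infty$,*
$$
\frac{2L_n(\mathcal G,g_0)-\delta_n}{\sqrt{2\delta_n}}\stackrel{\mathcal D}{\longrightarrow}N(0,1).
$$
*Equivalently, $\sup_t|\mathbb P(2L_n(\mathcal G,g_0)\le t)-\mathbb P(\chi^2(\delta_n)\le t)|\to0$.*

In particular, $L_n$ diverges at the exact rate $\delta_n/2$. This rate is at most poly-logarithmic, as the simulations mentioned by Zhang and Volgushev (2025) suggested. Put $\kappa:=\log n/\log\log n$.

**Proposition 2.1.** *Under (GP), $\sup_{g_0\in\mathcal G}\delta_n(g_0)\le(1+o(1))\kappa^d/d!$. If $g_0$ is fixed and dominates a positive multiple of Lebesgue measure on some cube, then $\delta_n\sim\kappa^d/d!$.*

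The key to Theorem 2.1 is that multiplying a signed mixing measure by a bounded function can greatly increase its effect on the density. Write $T\nu:=f_\nu/f_{g_0}\in\mathbb H$ and $\nu(\lambda):=\int\lambda\,d\nu$.

**Lemma 2.1.** *Assume (GP). For $\varepsilon\in(0,1/2)$ and $q>0$ there is a number $D_0(\varepsilon,q)$, not depending on $g_0$, with the following property. Let $W$ be a linear space of finite signed measures on $\Theta$ of finite dimension $D\ge D_0(\varepsilon,q)$. Then there are a polynomial $\lambda$ with $\sup_\Theta|\lambda|\le1$ and a subspace $W'\subseteq W$ with $\dim W'\ge(1-\varepsilon)D$ such that*
$$
\nu(\lambda)=0\quad\text{and}\quad\|T(\lambda\nu)\|\ge D^q\|T\nu\|\qquad\text{for all }\nu\in W'.
$$

Such multiplications nearly preserve the model. If $\nu=g-g_0$ and $|\lambda|\le1$, then
$$
\nu\pm\big(\lambda\nu-\nu(\lambda)g_0\big)=(1\pm\lambda)g-\big(1\pm\lambda\pm\nu(\lambda)\big)g_0\ \in\ 4(\mathcal G-g_0),\tag{1}
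$$
because this measure has total mass zero and is bounded below by $-4g_0$.

*Remark 2.1.* Zhang and Volgushev (2025) prove divergence by multiplying $g_0$ by polynomials. In (1) we multiply the difference $g-g_0$, which also reaches directions that leave the support of $g_0$. Han et al. (2026) use perturbations of this form to localize the univariate NPMLE. We use them together with Lemma 2.1 to compare the model with itself at two very different scales.

### 2.1 Exact loss and optimality of the NPMLE

Let $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2d\mu$, and let $\mathbb P_g$ denote sampling from $f_g$. Statements about $\hat g$ hold for any choice of maximizer, with outer probabilities for exceptional events where needed.

**Theorem 2.2.** *Assume (GP) and $\delta_n=\delta_n(g_0)\to\infty$. Fix $r\ge4$ and $\varepsilon\in(0,1)$, and let $\mathcal N_n:=\{g\in\mathcal G:2\sqrt nH(f_g,f_{g_0})\le\delta_n^r\}$.*

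1. *We have $\sup_{g\in\mathcal N_n}|\delta_n(g)/\delta_n-1|\to0$.*
2. *The NPMLE satisfies*
$$
\sup_{g\in\mathcal N_n}\mathbb P_g\big(|4nH^2(f_{\hat g},f_g)-\delta_n|>\varepsilon\delta_n\big)\to0.
$$
3. *Every sequence of density estimators $\tilde f_n$ satisfies*
$$
\sup_{g\in\mathcal N_n}\mathbb P_g\big(4nH^2(\tilde f_n,f_g)\ge(1-\varepsilon)\delta_n\big)\to1.
$$

Thus the NPMLE attains the exact local minimax constant at every $g_0$ that is not finitely discrete. The competing estimators may use knowledge of $g_0$ and need not be mixtures.

### 2.2 Inference with estimated degrees of freedom

The degrees of freedom can be estimated by plugging in an estimator of $g_0$.

**Theorem 2.3.** *Assume (GP).*

1. *Suppose $\delta_n\to\infty$. Let $\tilde g\in\mathcal G$ be an estimator with $nH^2(f_{\tilde g},f_{g_0})=O_{\mathbb P}(1)$ and $\ell_n(f_{\tilde g})-\ell_n(f_{g_0})=O_{\mathbb P}(1)$. Then*
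$$
\frac{2\{\ell_n(f_{\hat g})-\ell_n(f_{\tilde g})\}-\delta_n(\tilde g)}{\sqrt{2\delta_n(\tilde g)}}\stackrel{\mathcal D}{\longrightarrow}N(0,1).
$$
2. *If $\delta_n\to\infty$, then $\delta_n(\hat g)/\delta_n\to1$ in probability. Moreover, for all $\varepsilon,\alpha\in(0,1)$ there is a constant $C$ such that*
$$
\liminf_{n\to\infty}\ \inf_{g_0\in\mathcal G}\ \mathbb P_{g_0}\Big(4nH^2(f_{\hat g},f_{g_0})\le(1+\varepsilon)\delta_n(\hat g)+C\Big)\ge1-\alpha .
$$

Part 1 applies when $\tilde g$ is the maximum likelihood estimator in a regular parametric family of infinitely supported mixing distributions. It calibrates the LRT of that family against all of $\mathcal G$. Part 2 gives a confidence ball whose asymptotic coverage is uniform over the whole model. At each fixed $g_0$ that is not finitely discrete, its squared radius is $1+\varepsilon+o_{\mathbb P}(1)$ times the actual squared loss.

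### 2.3 General theory for convex sets with expanding maps

The geometric part of the argument does not involve mixtures. Let $\mathcal K$ be a subset of a real Hilbert space $\mathbb H$ that satisfies the following conditions.

**(A1)** $\mathcal K$ is compact and convex, and $0\in\mathcal K$.

**(A2)** There is a function $D_0$ such that the following holds for all $\varepsilon\in(0,1/2)$ and $q>0$. For every subspace $W\subseteq\operatorname{span}\mathcal K$ of finite dimension $D\ge D_0(\varepsilon,q)$, there are a linear map $A:\operatorname{span}\mathcal K\to\mathbb H$ and a subspace $W'\subseteq W$ with $\dim W'\ge(1-\varepsilon)D$ such that
$$
u\pm Au\in4\mathcal K\quad(u\in\mathcal K),\qquad\|Aw\|\ge D^q\|w\|\quad(w\in W').
$$

Under these conditions $\mathbb G$ has a version that is linear on $\operatorname{span}\mathcal K$ and continuous on $\mathcal K$ (Section 4.6), and we always use that version. Put
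$$
Q(u):=2\mathbb G(u)-\|u\|^2,\qquad u^*:=\arg\max_{\mathcal K}Q,\qquad\Lambda:=Q(u^*),\qquad\delta:=\mathbb E\Lambda .
$$
For a finite-dimensional subspace $V$, let $Z_V$ be the standard Gaussian vector in $V$ with $\langle Z_V,v\rangle=\mathbb G(v)$ for $v\in V$.

**Theorem 2.4.** *Assume (A1) and (A2). Then $\delta<\infty$. For $s\ge2$ and $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $s$, $\varepsilon$ and the function $D_0$, such that the following holds.*

1. *For every integer $m\ge\max\{(1+\varepsilon)\delta,C\}$ there is a subspace $U$ with $\dim U\le m$ and*
$$
\operatorname{dist}(u,U)\le m^{-s}\max\{1,\|u\|\}\qquad\text{for all }u\in\mathcal K.
$$
2. *If $\delta\ge C$, there are a subspace $V$ with $|\dim V-\delta|\le\varepsilon\delta$ and a point $c$ with $\|c\|\le\delta^{-s}$ such that $c+(V\cap\delta^sB)\subseteq\mathcal K$. Moreover,*
$$
\mathbb E\|u^*-Z_V\|^2\le\varepsilon\delta,\qquad\operatorname{Var}\big(\Lambda-\|Z_V\|^2\big)\le4\varepsilon\delta .
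$$

The dimensions of $U$ and $V$ may differ by much more than $\sqrt\delta$. The variance bound shows that the intermediate directions affect the centering of $\Lambda$ but not its fluctuations.

## 3 Conclusions and discussion

Under (GP), the dichotomy of Zhang and Volgushev (2025) now has a limit law on both sides. Finitely discrete nulls give their Gaussian process limit, and all other nulls give a chi-square law with diverging degrees of freedom. In the second case, one number describes the LRT, the loss of the NPMLE and the local difficulty of density estimation.

The results have some limitations. They give no rate of convergence, and since $\delta_n$ grows slowly, the normal approximation may be poor at practical sample sizes. The statements on loss hold in probability; we have not proved them in expectation. The estimator $\delta_n(\hat g)$ is shown to be accurate only to first order, which is not enough to center the LRT. Finally, the proofs use compactness of $\Theta$ and a positive lower bound on the Poisson means. It would be interesting to know which other kernels satisfy (A2), and how powerful the LRT is in the partly constrained directions.

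## 4 Supplement

Write $f_0=f_{g_0}$. Fix $M\ge1$ and $a\in(0,1]$ such that, on $\Theta$, we have $|\theta_l|\le M$ for all $l$ and $\theta_l\ge a$ for $l>b$. Inequalities involving $n$ are meant for large $n$, and all statements remain valid along subsequences. In Sections 4.1 and 4.2, constants and $o(1)$ terms are uniform in $g_0$. We often use $C^\kappa=n^{o(1)}$ and $\kappa^\kappa=n^{1+o(1)}$.

### 4.1 Preliminary bounds

*Moments.* For $\alpha\in\mathbb N^d$, let $t_\alpha(x)$ be the product of the monic Hermite polynomials $He_{\alpha_l}(x_l)$, $l\le b$, and the falling factorials $x_l(x_l-1)\cdots(x_l-\alpha_l+1)$, $l>b$. Its mean under $p_\theta$ is $\theta^\alpha$. A factor of degree $k$ has second moment $\sum_j\binom kj^2j!\,\theta_l^{2k-2j}$ in the Gaussian case and $\sum_j\binom kj^2j!\,\theta_l^{2k-j}$ in the Poisson case. Both are at most $(2M)^{2k}k!$. Hence
$$
|\nu(\theta^\alpha)|=|\langle t_\alpha,T\nu\rangle|\le(2M)^{|\alpha|}\sqrt{\alpha!}\,\|T\nu\|.\tag{2}
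$$
In particular, $T$ is injective. For fixed $\gamma\in(0,1)$ and $|\alpha|\le(1-\gamma)\kappa$, the factor in (2) is at most $n^{(1-\gamma)/2+o(1)}$.

*Taylor coefficients.* The function $\theta\mapsto p_\theta(x)/f_0(x)$ is entire. Write it as $\sum_\alpha\theta^\alpha k_\alpha(x)$. On the complex polydisc of radius $R$ it is bounded by $e^{C_R(1+|x|)}$, since $f_0\ge\min_{\theta'\in\Theta}p_{\theta'}$. Jensen's inequality and a direct calculation also give, for complex $\theta$,
$$
\int\frac{|p_\theta|^2}{f_0}\,d\mu\le\sup_{\theta'\in\Theta}\int\frac{|p_\theta|^2}{p_{\theta'}}\,d\mu\le\sup_{\theta'\in\Theta}e^{|\theta-\theta'|^2/a}.
$$
Cauchy's estimates with radii $R$ and $\sqrt{|\alpha|}$ now yield, for $|\alpha|\ge1$,
$$
|k_\alpha(x)|\le R^{-|\alpha|}e^{C_R(1+|x|)},\qquad\|k_\alpha\|\le C^{|\alpha|}|\alpha|^{-|\alpha|/2}.\tag{3}
$$
Each $u=\sqrt n\,T(g-g_0)\in\mathcal K_n$ has the expansion
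$$
u=\sqrt n\sum_{\alpha}(g-g_0)(\theta^\alpha)\,k_\alpha,\qquad|(g-g_0)(\theta^\alpha)|\le2M^{|\alpha|}.\tag{4}
$$
The series converges in $\mathbb H$ uniformly in $g$. Since $\mathcal G$ is weakly compact, $\mathcal K_n$ satisfies (A1). Applying $\mathbb G$ term by term gives a continuous linear version of $\mathbb G$ on $\mathcal K_n$.

For fixed $\gamma>0$, let $E=\operatorname{span}\{k_\alpha:|\alpha|\le(1+\gamma)\kappa\}$. Projecting (4) onto $E^\perp$ and using (3), we obtain
$$
\mathbb E\sup_{u\in\mathcal K_n}|\mathbb G(u)-\langle Z_E,u\rangle|\le2\sqrt n\sum_{|\alpha|>(1+\gamma)\kappa}M^{|\alpha|}\|k_\alpha\|\le n^{-\gamma/2+o(1)}.\tag{5}
$$

*Two facts on convex sets.* In the notation of Section 2.3, first-order optimality of $u^*$ gives
$$
\|u-u^*\|^2\le\Lambda-Q(u),\qquad u\in\mathcal K.\tag{6}
$$
Next suppose $c+(V\cap RB)\subseteq\mathcal K$ with $\dim V=k$. Put $\tilde u=c+Z_V\mathbf 1\{\|Z_V\|\le R\}\in\mathcal K$. By symmetry of $Z_V$ and $\mathbb E\|Z_V\|^4\le3k^2$,
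$$
\delta\ge\mathbb EQ(\tilde u)=k-\mathbb E\|\tilde u-Z_V\|^2,\qquad\mathbb E\|\tilde u-Z_V\|^2\le\|c\|^2+3k^2/R^2.\tag{7}
$$

### 4.2 Gaussian approximation of the likelihood

Fix any $A_0\ge d$. Put $\rho=(\log n)^{A_0}$, $\mathcal B_n=\mathcal K_n\cap\rho B$, $\eta=a/(10M)$ and
$$
\mathcal X_n=\Big\{x:\ |x_l|\le\kappa^{2/3}\text{ for }l\le b,\quad\sum_{l>b}x_l\le(1+\eta)\kappa\Big\}.
$$
Write $\bar u=u\mathbf 1_{\mathcal X_n}$, $f^u=f_0(1+u/\sqrt n)$ and $h_n=2\sqrt nH$.

**Lemma 4.1.** *There is $c_0>0$ such that the following holds with $\tau=e^{-c_0\kappa}$.*

*(i) $\mathbb P_g(X_1\notin\mathcal X_n)\le n^{-1-\eta/2}$ for all $g\in\mathcal G$, and $\|u-\bar u\|\le n^{-\eta/3}$ for all $u\in\mathcal K_n$.*

*(ii) $\sup_x|\bar u(x)|\le\tau\sqrt n$ for all $u\in\mathcal B_n$.*

*(iii) Every non-empty $\mathcal U\subseteq\mathcal B_n$ has a subset $\mathcal U'$ with $\log|\mathcal U'|\le C(\log n)^{d+1}$ such that each $u\in\mathcal U$ satisfies $\sup_x|\bar u-\bar u'|\le n^{-2}$ for some $u'\in\mathcal U'$. Moreover, $\int\max_{u\in\mathcal U'}\bar u^2f_0\,d\mu\le C\rho^2(\log n)^d$.*

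*(iv) Uniformly over $u\in\mathcal B_n$, $\|2\sqrt n(\sqrt{f^u/f_0}-1)-u\|=o(1)$. Uniformly over $u\in\mathcal K_n\setminus\mathcal B_n$, $h_n(f^u,f_0)\ge\rho-o(1)$.*

Note that $\tau$ tends to zero faster than any negative power of $\log n$, and more slowly than any negative power of $n$.

*Proof.* (i) Gaussian and Poisson tail bounds give $\mathbb P_g(X_1\notin\mathcal X_n)\le n^{-1-\eta+o(1)}$. Also $|u|\le\sqrt n\,e^{C(1+|x|)}$, and every exponential moment of $X_1$ is bounded uniformly over $\mathcal G$. Hölder's inequality gives $\|u-\bar u\|^2\le n^{-\eta+o(1)}$.

(ii) Fix $x\in\mathcal X_n$. Write $p_\theta(x)=\omega(x)G_x(\theta)\prod_{l>b}\theta_l^{x_l}$, where
$$
G_x(\theta)=\exp\Big\{\sum_{l\le b}(\theta_lx_l-\theta_l^2/2)-\sum_{l>b}\theta_l\Big\}.
$$
Then $\omega(x)\le n^{o(1)}f_0(x)$. On the polydisc of radius $eM$ we have $|\log|G_x||\le C\kappa^{2/3}$. By Cauchy's estimates, the Taylor polynomial of $G_x$ of degree $\lfloor\eta\kappa\rfloor$ has relative error at most $e^{-\eta\kappa/2}$ on $\Theta$.

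Now consider the monomial, of degree $t=\sum_{l>b}x_l$. If $t\le(1-2\eta)\kappa$, leave it unchanged. Otherwise write each of its $t$ factors as $a+(\theta_l-a)$, expand, and delete the terms with fewer than $3\eta\kappa$ factors $a$. What remains has degree at most $(1-2\eta)\kappa$. The relative error is the probability of fewer than $3\eta\kappa$ successes in $t$ independent trials with success probabilities $a/\theta_l\ge10\eta$. The expected number of successes is at least $8\eta\kappa$, so this probability is exponentially small in $\kappa$.

Multiplying the two approximations gives a polynomial $\pi_x$ of degree at most $(1-\eta)\kappa$, whose absolute coefficients sum to at most $n^{o(1)}$, such that
$$
|p_\theta(x)-\omega(x)\pi_x(\theta)|\le e^{-c_1\kappa}p_\theta(x),\qquad\theta\in\Theta,
$$
for a constant $c_1>0$. If $\|T(g-g_0)\|\le\rho/\sqrt n$, integrating against $g-g_0$ and using (2) gives
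$$
|f_g(x)-f_0(x)|\le n^{-\eta/2+o(1)}f_0(x)+e^{-c_1\kappa}\big(f_g(x)+f_0(x)\big).
$$
This proves (ii) with $c_0=c_1/2$.

(iii) Take $R=e^6M$ in (3). On $\mathcal X_n$, the terms of (4) with $|\alpha|>\log n$ sum to at most $n^{-5}$ in absolute value. So each $\bar u$ is uniformly within $n^{-5}$ of a fixed linear space of dimension at most $(1+\log n)^d$, and $|\bar u|\le\sqrt n$ by (ii). A volume argument bounds the size of a maximal $n^{-2}$-separated subset. The last claim follows from $v(x)^2\le\|v\|^2\sum_j\varphi_j(x)^2$, where $v$ belongs to that space and $(\varphi_j)$ is an orthonormal basis of it.

(iv) For $t\ge-1$, we have $t-2(\sqrt{1+t}-1)=(\sqrt{1+t}-1)^2\le\min\{t^2,|t|\}$. By (i) and (ii), the norm in question is at most $\tau\rho+n^{-\eta/3}$. For the second claim, $t\mapsto H^2(f^{tu},f_0)$ is convex and vanishes at zero, so it is non-decreasing. Apply the first claim to $\rho u/\|u\|$. $\square$

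Define
$$
Q_n(u)=2\{\ell_n(f^u)-\ell_n(f_0)\},\qquad S_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\bar u(X_i),\qquad Q^w(u)=Q(u)+2\langle u,w\rangle .
$$
Suppose the data come from $f^w$, where $w\in\mathcal B_n$. Since $\int uf_0\,d\mu=0$, Lemma 4.1(i) gives $\sqrt n\,|\int\bar uf_0\,d\mu|\le n^{-\eta/2}$. Together with parts (i) and (ii), this shows that uniformly over $u,u',w\in\mathcal B_n$,
$$
\mathbb ES_n(u)=\langle u,w\rangle+O(\tau\rho^2),\qquad\operatorname{Cov}(S_n(u),S_n(u'))=\langle u,u'\rangle+O(\tau\rho^2).\tag{8}
$$

**Lemma 4.2.** *Let the data come from $f^w$, for any sequence $w\in\mathcal B_n$.*

*(i) $\sup_{u\in\mathcal B_n}|Q_n(u)-2S_n(u)+\|u\|^2|=o_{\mathbb P}(1)$.*

*(ii) Let $\mathcal U_n\subseteq\mathcal B_n$ be non-empty and deterministic. Let the functions $\psi_n$ and their first three derivatives be uniformly bounded. Then*
$$
\mathbb E\psi_n\Big(\sup_{\mathcal U_n}Q_n\Big)-\mathbb E\psi_n\Big(\sup_{\mathcal U_n}Q^w\Big)\to0.
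$$

*(iii) If $\|w\|=O(1)$, then with probability tending to one all maximizers of $Q_n$ and of $Q^w$ over $\mathcal K_n$ lie in $\mathcal B_n$. Hence (ii) also holds with $\mathcal U_n=\mathcal K_n$.*

*Proof.* (i) With probability tending to one, all $X_i$ lie in $\mathcal X_n$. On this event, Lemma 4.1(ii) and a Taylor expansion give
$$
Q_n(u)=2S_n(u)-(1+O(\tau))\frac1n\sum_i\bar u(X_i)^2 .
$$
The summands $\bar u(X_i)^2/n$ lie in $[0,\tau^2]$. Their sum has mean $\|u\|^2+O(\tau\rho^2)$ and variance at most $2\tau^2\rho^2$. Bernstein's inequality and a union bound over the net of Lemma 4.1(iii) show that the sum is $\|u\|^2+o_{\mathbb P}(1)$ uniformly on the net. Passing from the net to $\mathcal B_n$ costs $o(1)$.

(ii) We use Lindeberg's method with a smooth maximum; compare Chernozhukov et al. (2014). Let $\mathcal U'$ be the net for $\mathcal U_n$. Each point of $\mathcal U_n$ is within $3n^{-\eta/3}$ of its net point in $\mathbb H$. By (i) and (5), restricting both suprema to $\mathcal U'$ changes them by $o_{\mathbb P}(1)$.

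Let $\xi_i$ be the centered version of the vector $(\bar u(X_i)/\sqrt n)_{u\in\mathcal U'}$, and let $\xi_i'$ be independent copies of $(\mathbb G(u)/\sqrt n)_{u\in\mathcal U'}$. Put $\beta=(\log n)^{d+2}$ and
$$
F(y)=\frac1\beta\log\sum_{u\in\mathcal U'}\exp\big\{\beta\big(2y_u+2\langle u,w\rangle-\|u\|^2\big)\big\}.
$$
This differs from the corresponding maximum by at most $\beta^{-1}\log|\mathcal U'|=o(1)$. By (i) and (8), it suffices to compare $\mathbb E\psi_n(F(\sum_i\xi_i))$ with $\mathbb E\psi_n(F(\sum_i\xi'_i))$.

The absolute second and third partial derivatives of $\psi_n\circ F$ sum to at most $C\beta$ and $C\beta^2$, respectively. Replacing the summands one at a time and using (8) bounds the difference by
$$
C\beta\tau\rho^2+C\beta^2n\big(\mathbb E|\xi_1|_\infty^3+\mathbb E|\xi_1'|_\infty^3\big).
$$
By Lemma 4.1, $|\xi_1|_\infty\le2\tau$ and $n\mathbb E|\xi_1|_\infty^2\le C\rho^2(\log n)^d$. The Gaussian maximal inequality gives $n\mathbb E|\xi_1'|^3_\infty\le Cn^{-1/2}\rho^3(\log n)^{3(d+1)/2}$. So the bound tends to zero.

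(iii) In (5), $\|Z_E\|=O_{\mathbb P}(\kappa^{d/2})=o_{\mathbb P}(\rho)$. Hence the supremum of $Q^w$ over $\{u\in\mathcal K_n:\|u\|\ge\rho\}$ tends to $-\infty$ in probability. By (ii), so does the supremum of $Q_n$ over $\{u\in\mathcal K_n:\|u\|=\rho\}$. Since $Q_n$ is concave and $Q_n(0)=Q^w(0)=0$, the claim follows. $\square$

### 4.3 Proofs of main results

*Proof of Theorem 2.1.* We start with part 2. Since $T$ is injective, $A(T\nu):=T(\lambda\nu-\nu(\lambda)g_0)$ defines a linear map on $\operatorname{span}\mathcal K_n$. By (1) and Lemma 2.1, $\mathcal K_n$ satisfies (A2) with a function $D_0$ that depends on neither $n$ nor $g_0$. Apply Theorem 2.4 with $\varepsilon$ tending to zero slowly. We obtain subspaces $V$ with $\dim V\sim\delta_n$ such that
$$
\Lambda-\delta_n=\|Z_V\|^2-\dim V+o_{\mathbb P}(\sqrt{\delta_n}),\qquad\|u^*-Z_V\|=o_{\mathbb P}(\sqrt{\delta_n}).\tag{9}
$$
Thus $(\Lambda-\delta_n)/\sqrt{2\delta_n}$ is asymptotically standard normal. Lemma 4.2, with $w=0$ and $\psi_n(t)=\psi((t-\delta_n)/\sqrt{2\delta_n})$ for smooth compactly supported $\psi$, transfers this to $2L_n=\sup_{\mathcal K_n}Q_n$. The chi-square formulation follows from Pólya's theorem.

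For part 1, the sets $\mathcal K_n$ increase with $n$, so $\delta_n$ is non-decreasing. If $g_0$ is finitely discrete, then $L_n$ converges in distribution to a finite limit under (GP), by Theorem 2.3 of Zhang and Volgushev (2025). Part 2 then rules out $\delta_n\to\infty$.

Otherwise, for every $k$ there is a $k$-dimensional subspace of $L_2(g_0)$ consisting of bounded functions $\varphi$ with $g_0(\varphi)=0$. As in Zhang and Volgushev (2025), consider the perturbations $(1+\varphi)g_0$ for small $\varphi$. They show that $\mathcal K_n$ contains a centered $k$-dimensional ball with radius of order $\sqrt n$. By (7), $\liminf\delta_n\ge k$. $\square$

*Proof of Proposition 2.1.* By (5), $\delta_n\le\dim E+o(1)\le(1+\gamma+o(1))^d\kappa^d/d!$ for every $\gamma>0$, uniformly in $g_0$.

For the lower bound, let $I$ be the cube and fix $\gamma\in(0,1)$. Consider $d\nu=\pi\mathbf 1_I\,d\theta$, where $\pi$ is a polynomial of degree at most $(1-\gamma)\kappa$ with $\int_I\pi=0$. Expanding in Legendre polynomials shows that $\sup_I|\pi|$ and the sum of the absolute coefficients of $\pi$ are both at most $C^\kappa\|\pi\|_{L_2(I)}$. Since $\|\pi\|^2_{L_2(I)}=\nu(\pi)$, inequality (2) gives
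$$
\sup_I|\pi|\le n^{(1-\gamma)/2+o(1)}\|T\nu\|.
$$
Hence $g_0+\nu\in\mathcal G$ whenever $\sqrt n\|T\nu\|\le n^{\gamma/3}$. So $\mathcal K_n$ contains a centered ball of radius $n^{\gamma/3}$ and dimension $(1-\gamma+o(1))^d\kappa^d/d!$. Now apply (7) and let $\gamma\to0$. $\square$

*Proof of Lemma 2.1.* Put $v_\nu=f_\nu/\sqrt{f_0}$ and let $|\cdot|_2$ be the norm of $L_2(\mu)$, so that $|v_\nu|_2=\|T\nu\|$. Let $m_l=f_{\theta_lg_0}/f_0$ be the posterior mean of $\theta_l$. Then $|m_l|\le M$, and $m_l\ge a$ for $l>b$. With $\mathbf e_l$ the $l$-th unit vector, define
$$
\mathsf a_lv=(\partial_l+x_l/2)v\quad(l\le b),\qquad\mathsf a_lv(x)=\sqrt{x_l+1}\,v(x+\mathbf e_l)\quad(l>b).
$$
The identities behind the formulas of Tweedie and Robbins are $\theta_lp_\theta=(x_l+\partial_l)p_\theta$ for $l\le b$ and $\theta_lp_\theta(x)=(x_l+1)p_\theta(x+\mathbf e_l)$ for $l>b$. Applied to both $\nu$ and $g_0$, they give
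$$
v_{\theta_l\nu}=\mathsf a_lv_\nu+\tfrac12m_lv_\nu\quad(l\le b),\qquad v_{\theta_l\nu}=\sqrt{m_l}\,\mathsf a_lv_\nu\quad(l>b).\tag{10}
$$
The functions $v_\nu$ and their first derivatives decay faster than any exponential, which justifies the integrations by parts below.

*Step 1: multiplication by $\theta_l-z$ can shrink only functions that have mass in a certain slab.* For $z\ge8M$, define
$$
I_{l,z}=\{x:z<x_l<3z\}\quad(l\le b),\qquad I_{l,z}=\Big\{x:\frac{z^2}{16M}-1<x_l<\frac{16z^2}a\Big\}\quad(l>b).
$$
We claim that
$$
|v_\nu|_2\le2\,|\mathbf 1_{I_{l,z}}v_\nu|_2+\frac4z\,|v_{(\theta_l-z)\nu}|_2.\tag{11}
$$
Write $v=v_\nu$ and $w=v_{(\theta_l-z)\nu}$.

For $l\le b$, put $y=x_l/2-z$. Integration by parts gives
$$
|(\partial_l+y)v|_2^2=|\partial_lv|_2^2+|yv|_2^2-\tfrac12|v|_2^2 .
$$
By (10), it follows that $|yv|_2\le|w|_2+2M|v|_2$. Outside $I_{l,z}$ we have $|y|\ge z/2$. Hence $|v|_2\le|\mathbf 1_{I_{l,z}}v|_2+\frac2z|w|_2+\frac12|v|_2$, which gives (11).

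For $l>b$, (10) reads $w(x)=\sqrt{m_l(x)(x_l+1)}\,v(x+\mathbf e_l)-zv(x)$. Therefore
$$
\begin{aligned}
|v(x)|&\le\tfrac1z|w(x)|+\tfrac14|v(x+\mathbf e_l)|&&\text{if }x_l+1\le z^2/(16M),\\
|v(x)|&\le\tfrac1{4z}|w(x-\mathbf e_l)|+\tfrac14|v(x-\mathbf e_l)|&&\text{if }x_l\ge16z^2/a .
\end{aligned}
$$
Taking norms gives $|v|_2\le|\mathbf 1_{I_{l,z}}v|_2+\frac5{4z}|w|_2+\frac12|v|_2$, and (11) follows again.

*Step 2: most of a subspace avoids one of the slabs.* Fix an integer $N$. Choose $8M\le z_1<\dots<z_N$, depending only on $N,M,a$, such that $I_{l,z_1},\dots,I_{l,z_N}$ are disjoint for each $l$. For $0\le k\le d$ define the Euclidean norms
$$
\|\nu\|_{(k)}^2=|v_\nu|_2^2+\sum_{l\le k}|v_{\theta_l\nu}|_2^2 .
$$
Fix $k\ge1$ and a space $\widetilde W$ of signed measures of dimension at most $D$. Define the quadratic form $q_j$ like $\|\cdot\|^2_{(k-1)}$, but with all integrals restricted to $I_{k,z_j}$. Then $\sum_jq_j\le\|\cdot\|_{(k-1)}^2$. So some $q_j$ has trace at most $D/N$ on $(\widetilde W,\|\cdot\|_{(k-1)})$. For this $j$, we have $q_j\le\frac1{16}\|\cdot\|^2_{(k-1)}$ on a subspace of codimension at most $16D/N$.

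Let $\nu$ belong to this subspace and put $z=z_j$. Apply (11), with $l=k$, to each of $\nu,\theta_1\nu,\dots,\theta_{k-1}\nu$. Minkowski's inequality gives
$$
z\|\nu\|_{(k-1)}\le8\|(\theta_k-z)\nu\|_{(k-1)}.
$$
Since $|v_{\theta_k\nu}|_2\le|v_{(\theta_k-z)\nu}|_2+z|v_\nu|_2$ and $z\ge8$, we conclude that
$$
\|\nu\|_{(k)}\le10\,\|(\theta_k-z)\nu\|_{(k-1)}.
$$
Apply this to $W$ with $k=d$, then to the image of the resulting subspace with $k=d-1$, and so on. We obtain a polynomial $\pi=\prod_k(\theta_k-z_{j_k})$ with $\sup_\Theta|\pi|\le(2z_N)^d$ such that
$$
\|\nu\|_{(d)}\le10^d\,\|T(\pi\nu)\|\tag{12}
$$
on a subspace of $W$ of codimension at most $16dD/N$.

*Step 3: the norm $\|\cdot\|_{(d)}$ is much larger than $\|\cdot\|_{(0)}$.* Let $(\psi_\alpha)_{\alpha\in\mathbb N^d}$ be the orthonormal basis of $L_2(\mu)$ formed by products of $He_{\alpha_l}\sqrt{\phi/\alpha_l!}$ for $l\le b$ and $\mathbf 1_{\{\alpha_l\}}$ for $l>b$. For both types of coordinate and $\alpha_l\ge1$,
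$$
\langle\mathsf a_lv,\psi_{\alpha-\mathbf e_l}\rangle_{L_2(\mu)}=\sqrt{\alpha_l}\,\langle v,\psi_\alpha\rangle_{L_2(\mu)}.
$$
By (10),
$$
\sum_\alpha|\alpha|\,\langle v_\nu,\psi_\alpha\rangle^2_{L_2(\mu)}=\sum_l|\mathsf a_lv_\nu|_2^2\le C\|\nu\|_{(d)}^2,
$$
where $C$ depends only on $d,M,a$. Require $v_\nu\perp\psi_\alpha$ for $|\alpha|<D^{1/(2d)}$. These are at most $2^d\sqrt D$ linear conditions, and they imply $D^{1/(4d)}\|T\nu\|\le C\|\nu\|_{(d)}$.

Now combine this with (12), choose $N$ large, and divide $\pi$ by $(2z_N)^d$. For every $\varepsilon'>0$ and all sufficiently large $D$, uniformly in $g_0$ and $W$, we obtain a polynomial $\lambda$ with $\sup_\Theta|\lambda|\le1$ such that
$$
\|T(\lambda\nu)\|\ge D^{1/(5d)}\|T\nu\|\tag{13}
$$
on a subspace of $W$ of codimension at most $\varepsilon'D$.

*Step 4: iteration.* Let $p=\lceil10dq\rceil$ and $\varepsilon'=\varepsilon/(2p)$. Apply (13) $p$ times, each time to the image of the previous subspace. All dimensions stay above $D/2\ge\sqrt D$. The product $\lambda$ of the $p$ multipliers therefore expands by at least $D^{p/(10d)}\ge D^q$ on a subspace of codimension at most $\varepsilon D/2$. The condition $\nu(\lambda)=0$ costs at most one more dimension. $\square$

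### 4.4 Proof of Theorem 2.2

By Proposition 2.1, we may choose $A_0$ so that $\sup_g\delta_n(g)^r=o(\rho)$.

*Part 1.* We first prove the following claim for any two sequences $g,g'$ in $\mathcal G$:
$$
\delta:=\delta_n(g)\to\infty\ \text{ and }\ h_n(f_g,f_{g'})\le\delta^r\quad\Longrightarrow\quad\liminf\delta_n(g')/\delta\ge1 .
$$
Suppose instead that $\delta_n(g')\le(1-4\gamma)\delta$ along a subsequence, for some $\gamma\in(0,1/4)$. Put $R=\delta^r$. By part 2 of Theorem 2.4, the rescaled model at $g$ contains at least $(R/5)^{(1-\gamma)\delta}$ points that are $5$-separated and have norm at most $R+1$. Apply Lemma 4.1(iv) first at $g$ and then at $g'$. It shows that the same densities give $4$-separated points of norm at most $3R$ in the rescaled model at $g'$.

Now apply part 1 of Theorem 2.4 at $g'$, with $m=\lceil(1-2\gamma)\delta\rceil\ge(1+\gamma)\delta_n(g')$ and $s=r+1$. All these points lie within distance $1$ of a subspace of dimension at most $m$. Their projections are $2$-separated, so there are at most $(3R+1)^m$ of them. As $R\to\infty$, this is a contradiction, and the claim is proved.

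Let $g_1\in\mathcal N_n$ be any sequence. The claim gives $\liminf\delta_n(g_1)/\delta_n\ge1$. Along any subsequence on which $\delta_n(g_1)\ge\delta_n$, the claim also applies with $g_0$ and $g_1$ exchanged. Hence $\delta_n(g_1)/\delta_n\to1$.

*Part 2.* Because $g_0$ may depend on $n$, part 1 reduces the statement to the case $g=g_0$. Put $\hat u=\sqrt n(f_{\hat g}/f_0-1)$. For $\gamma\in(0,1)$, let
$$
\mathcal U_n=\big\{u\in\mathcal B_n:\big|\|u\|-\sqrt{\delta_n}\big|\ge\gamma\sqrt{\delta_n}\big\}.
$$
By (9), both $\Lambda$ and $\|u^*\|^2$ equal $(1+o_{\mathbb P}(1))\delta_n$. By (6), $\sup_{\mathcal U_n}Q\le(1-\gamma^2+o_{\mathbb P}(1))\delta_n$. Lemma 4.2(ii) gives the same bound for $Q_n$.

On the other hand, $Q_n(\hat u)=2L_n=(1+o_{\mathbb P}(1))\delta_n$. With Lemma 4.2(iii), this shows that $\hat u\in\mathcal B_n\setminus\mathcal U_n$ with probability tending to one. Hence $\|\hat u\|^2/\delta_n\to1$ in probability. Lemma 4.1(iv) gives $h_n(f_{\hat g},f_0)=\|\hat u\|+o_{\mathbb P}(1)$, which proves part 2.

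*Part 3.* Take $V$ and $c$ from Theorem 2.4, applied with $s=3$ and $\varepsilon/4$. Put $k=\dim V$ and $R=\delta_n^3$. Draw $v$ uniformly from $V\cap RB$, and then draw the data from $f^{c+v}$. All these densities correspond to elements of $\mathcal N_n$.

Define the statistic $Y\in V$ by $\langle Y,e\rangle=S_n(e)-\langle c,e\rangle$ for $e\in V$. Every unit vector $e\in V$ is the difference of the elements $c+e$ and $c$ of $\mathcal B_n$. Hence (8) gives $\mathbb E[\|Y-v\|^2\mid v]\le2k$. Also $\mathbb P(\|v\|>R-2\delta_n)\le2k\delta_n/R\to0$. So $\|Y\|\le R-\delta_n$ with probability tending to one.

By Lemma 4.2(i), with probability tending to one the log-likelihood of $v'\in V\cap RB$ is $-\frac12\|v'-Y\|^2+o(1)$ uniformly, up to a term not depending on $v'$. The ball of radius $\delta_n$ around $Y$ has $N(Y,I_k)$-probability tending to one. On the intersection of these two events, the posterior density of $v$ is therefore at most $1+o(1)$ times the $N(Y,I_k)$ density.

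Given an estimator, put $\check u=2\sqrt n\big((\tilde f_n/f_0)^{1/2}-1\big)\in\mathbb H$. By Lemma 4.1(iv), $h_n(\tilde f_n,f^{c+v})=\|\check u-c-v\|+o(1)$. Hence the values of $v$ with $h_n^2(\tilde f_n,f^{c+v})<(1-\varepsilon)\delta_n$ lie in a ball in $V$ of squared radius $(1-\varepsilon/2)k$. By Anderson's inequality, their posterior probability on the events above is at most
$$
(1+o(1))\,\mathbb P\big(\chi^2(k)\le(1-\varepsilon/2)k\big)\to0 .
$$
So the probability in part 3 tends to one on average over $v$, and therefore so does its supremum. $\square$

### 4.5 Proof of Theorem 2.3

*Part 1.* By Theorem 2.1 and the assumptions on $\tilde g$, it suffices to show that
$$
\delta_n(g_1)=\delta_n+o(\sqrt{\delta_n})\tag{14}
$$
for every deterministic sequence $g_1$ with $h_n(f_{g_1},f_0)=O(1)$. Write $f_{g_1}=f^w$. By Lemma 4.1(iv), $\|w\|=O(1)$. By (6),
$$
0\le\sup_{\mathcal K_n}Q^w-\Lambda-2\langle u^*,w\rangle\le\|w\|^2,
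$$
and (9) gives $\langle u^*,w\rangle=o_{\mathbb P}(\sqrt{\delta_n})$. Lemma 4.2 now shows that $(2L_n(\mathcal G,g_0)-\delta_n)/\sqrt{2\delta_n}$ is also asymptotically standard normal under $\mathbb P_{g_1}$.

Under $\mathbb P_{g_1}$, Lemma 4.2(i) and (8) give
$$
2L_n(\mathcal G,g_0)-2L_n(\mathcal G,g_1)=Q_n(w)=O_{\mathbb P}(1).
$$
By Theorem 2.2, $\delta_n(g_1)\sim\delta_n$. Theorem 2.1 at $g_1$ then shows that $(2L_n(\mathcal G,g_1)-\delta_n(g_1))/\sqrt{2\delta_n}$ is asymptotically standard normal as well. Comparing the two centerings proves (14).

*Part 2.* If $\delta_n\to\infty$, then $\hat g\in\mathcal N_n$ with probability tending to one, by part 2 of Theorem 2.2. Part 1 of that theorem gives $\delta_n(\hat g)/\delta_n\to1$ in probability.

If instead $\delta_n$ is bounded, then (6) with $u=0$ gives $\|u^*\|^2\le\Lambda=O_{\mathbb P}(1)$. Let $t_n\to\infty$. By (6), the supremum of $Q$ over $\{u\in\mathcal K_n:\|u\|\ge t_n\}$ tends to $-\infty$ in probability. Parts (ii) and (iii) of Lemma 4.2 then give $\mathbb P(\|\hat u\|\ge t_n)\to0$. Hence $4nH^2(f_{\hat g},f_0)\le4\|\hat u\|^2=O_{\mathbb P}(1)$.

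Suppose that no constant $C$ has the stated property. Then there are $n_1<n_2<\cdots$ and $g_j\in\mathcal G$ such that the coverage at $(n_j,g_j)$ with $C=j$ is below $1-\alpha$. Along a further subsequence, $\delta_{n_j}(g_j)$ either tends to infinity or is bounded. In the first case the coverage tends to one by Theorem 2.2 and the consistency of $\delta_n(\hat g)$. In the second case it tends to one by the preceding paragraph. This is a contradiction. $\square$

### 4.6 Proof of Theorem 2.4

We use the greedy basis familiar from model reduction (Binev et al., 2011). Choose $u_1,u_2,\ldots\in\mathcal K\cap B$ successively, so that $u_j$ has maximal distance $\sigma_j$ from $\operatorname{span}\{u_1,\dots,u_{j-1}\}$. Let $(e_j)$ be their Gram–Schmidt orthonormalization, with $e_j=0$ if $\sigma_j=0$. The $\sigma_j$ are non-increasing, and they tend to zero by compactness. Since $u/\max\{1,\|u\|\}\in\mathcal K\cap B$ for $u\in\mathcal K$,
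$$
|\langle u,e_j\rangle|\le\operatorname{dist}\big(u,\operatorname{span}\{e_1,\dots,e_{j-1}\}\big)\le\sigma_j\max\{1,\|u\|\},\qquad u\in\mathcal K.\tag{15}
$$

**Lemma 4.3.** *Let $t\ge2$ and $\gamma\in(0,1/2)$. There is $D_1\ge4$, depending only on $t$, $\gamma$ and the function $D_0$, such that the following holds. If $D\ge D_1$ and $\sigma_D\ge D^{-t}$, then $\mathcal K\supseteq c+(V\cap D^tB)$ for a point $c$ with $\|c\|\le D^{-t}$ and a subspace $V$ with $(1-\gamma)^2D\le\dim V\le D$.*

*Proof.* Define $\Phi:\mathbb R^D\to\mathbb H$ by $\Phi y=\sum_{j\le D}y_ju_j$. Its singular values $s_1\ge\dots\ge s_D$ satisfy $s_1\le D$ and $\prod_js_j=\prod_{j\le D}\sigma_j\ge D^{-tD}$. Put $k=\lceil(1-\gamma)D\rceil$. Then $D^{-tD}\le D^Ds_k^{D-k+1}$ and $D-k+1\ge\gamma D$. Hence $s_k\ge D^{-p}$, where $p=(t+1)/\gamma$.

Let $W$ be the span of the first $k$ left singular vectors. Every $w\in W$ with $\|w\|\le D^{-p}$ equals $\Phi y$ for some $y\in[-1,1]^D$.

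Apply (A2) to $W$, with $\gamma$ in place of $\varepsilon$ and with $q=2(2t+2+p)$. This is possible if $D_1$ is large. Since $k\ge\sqrt D$ and $D\ge4$, we have $k^q\ge4D^{2t+1+p}$. Put $V=AW'$ and $c=\frac14D^{-t-1}\sum_{j\le D}u_j$. These have the stated dimension and norm.

For $y\in[-1,1]^D$, convexity gives $u_j+y_jAu_j\in4\mathcal K$. Averaging over $j$ and multiplying by $D^{-t}/4$ shows that
$$
c+\tfrac14D^{-t-1}A\Phi y\in\mathcal K .
$$
Finally, let $v\in V\cap D^tB$. Then $4D^{t+1}v=Aw$ for some $w\in W'$ with $\|w\|\le4D^{2t+1}k^{-q}\le D^{-p}$. So $w=\Phi y$ with $y\in[-1,1]^D$, and $c+v\in\mathcal K$. $\square$

*Proof of Theorem 2.4.* Use Lemma 4.3 with $t=s+1$ and $\gamma=\varepsilon/10$. Since $\mathcal K$ is bounded, the lemma shows that $\sigma_j\ge j^{-t}$ for only finitely many $j$. Let $D$ be the largest such $j$, or $D=1$ if there is none.

*Upper bound on $\delta$.* Put $Z_j=\mathbb G(e_j)$. By (15), the series $\sum_j\langle u,e_j\rangle Z_j$ almost surely converges uniformly on $\mathcal K$. It defines the continuous linear version of $\mathbb G$.

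Let $\Gamma=(\sum_{j\le D}Z_j^2)^{1/2}$ and $\Xi=\sum_{j>D}j^{-t}|Z_j|$. Then $\mathbb E\Gamma^2\le D$ and $\mathbb E\Xi^2\le D^{-2}$. By (15), for $u\in\mathcal K$,
$$
Q(u)\le2(\Gamma+\Xi)\|u\|+2\Xi-\|u\|^2\le(\Gamma+\Xi)^2+2\Xi .
$$
Hence $\Lambda$, which is non-negative, has finite moments of all orders, and
$$
\delta\le D+5.\tag{16}
$$

*Lower bound on $\delta$.* If $D\ge D_1$, take $c$ and $V$ from Lemma 4.3, and let $\tilde u$ be as in (7) with $R=D^t$. Then $\mathbb E\|\tilde u-Z_V\|^2\le1$, and
$$
\delta\ge\mathbb EQ(\tilde u)\ge\dim V-1\ge(1-\gamma)^2D-1.\tag{17}
$$

*Part 1.* By (17), $D\le\max\{D_1,(\delta+1)/(1-\gamma)^2\}$. Since $(1+\varepsilon)(1-\gamma)^2>1$, we have $m\ge D$ when $C$ is large. Take $U=\operatorname{span}\{e_1,\dots,e_m\}$ and apply (15) with $j=m+1$.

*Part 2.* If $\delta\ge C$ with $C$ large, then (16) gives $D\ge D_1$ and $D^{s+1}\ge\delta^s$. So $c$ and $V$ give the required ball. By (16) and (17),
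$$
-1\le\delta-\dim V\le2\gamma\delta+5,
$$
which gives the bound on $\dim V$. Next, (6) and (17) give $\mathbb E\|u^*-\tilde u\|^2\le\delta-\dim V+1$. Therefore
$$
\mathbb E\|u^*-Z_V\|^2\le2(\delta-\dim V+1)+2\le4\gamma\delta+14\le\varepsilon\delta .
$$
Finally, $V\subseteq\operatorname{span}\mathcal K$, so $\Lambda-\|Z_V\|^2$ is a square-integrable function of the independent variables $Z_j$. The maximizer $u^*$ is unique by (6). Hence the partial derivative of this function in $Z_j$ is $2\langle u^*-Z_V,e_j\rangle$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}\big(\Lambda-\|Z_V\|^2\big)\le4\,\mathbb E\|u^*-Z_V\|^2\le4\varepsilon\delta .\qquad\square
$$
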